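# When Can One Compete with the Best Translation Invariant Kernel in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation invariant kernel can be learned by optimizing a mixture of cosines whose high frequencies are damped by a stabilizer. We ask when data that some such kernel separates with margin Δ can be learned in time polynomial in the dimension and in 1/Δ. The inputs lie in the unit ball of ℓ_p, frequencies are measured in the dual norm, and the learner may output any classifier. If 1 < p < ∞ and the stabilizer decays at least exponentially, we give a polynomial-time learner. It uses one explicit kernel that depends only on p. In every other case, no fixed kernel and no statistical query algorithm is efficient. Under a fine-grained assumption on learning parity with noise, no algorithm at all is efficient in those cases, although the labels are noiseless. For stabilizers that decay like a power, the usual constant-noise assumption suffices. For 1 < p < ∞ we also bound the logarithm of the cost for every stabilizer; the upper bound matches the statistical query lower bound up to constant factors in the exponent and in the margin. The dichotomy extends to mixtures of arbitrary bounded continuous functions of a fixed number of shifted projections, where exponential decay is replaced by uniform analyticity. This covers learned low-rank metrics and two-layer networks with any bounded continuous activation.

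**Keywords:** kernel learning, translation invariant kernels, computational complexity, statistical queries, complex interpolation, learning parity with noise

## 1. Introduction

A support vector machine is only as good as its kernel, and much work has gone into choosing the kernel from the data. This makes sense if two things hold: the search must be feasible, and it must achieve something that no kernel chosen in advance achieves.

Lanckriet et al. (2004) optimized convex combinations of finitely many kernels, and Micchelli and Pontil (2005) allowed infinitely many. Ghiasi-Shirazi, Safabakhsh and Shamsi (2010) applied this program to translation invariant kernels. They maximize the margin over the kernels

$$k(x,z)=\int_{\mathbb R^n}\cos\big(\gamma^T(x-z)\big)\,G(\|\gamma\|)\,dP(\gamma),\tag{1}$$

where $P$ is a probability measure and $G$ is a decreasing stabilizer. They suggest Gaussian and power-law stabilizers, and the $L_1$ and $L_2$ norms. Their convergence theorem assumes that a non-convex function of $\gamma\in\mathbb R^n$ is maximized globally at each step. The method of Bullins et al. (2018) needs a similar search. Generalization bounds for learned kernels (Srebro and Ben-David, 2006; Ying and Campbell, 2009) do not address its cost.

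The closest computational results concern particular functions. Shalev-Shwartz et al. (2011) learned sigmoidal units on the Euclidean ball with a fixed kernel, and showed that polynomial dependence on the steepness is cryptographically hard. Goel et al. (2017) obtained polynomial time for Euclidean norm-bounded sigmoid networks, and gave upper and lower bounds for rectified units. Song et al. (2021) proved lattice-based hardness for a noisy cosine of high frequency. Polynomial approximation is known to be essentially optimal for agnostic statistical query learning under Gaussian inputs (Diakonikolas et al., 2021), and for distribution-free correlational queries on Boolean classes (Gollakota et al., 2020). Kothari and Livni (2020) compared Euclidean kernels with a single universal kernel. For other classes, learned features can be provably stronger than fixed ones (Barzilai, 2026).

In this work we locate the boundary of efficient learning for the classes (1). Let the inputs lie in the unit ball of $\ell_p$, and let $\|\cdot\|$ be the dual norm.

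- If $1<p<\infty$ and $G(r)\le Ce^{-cr}$ for some $C,c>0$, one fixed kernel competes with the whole class in polynomial time.
- Otherwise fixed kernels and statistical query algorithms have superpolynomial cost. Under Assumption 2 below, so does every algorithm.

Thus, in the worst case and under that assumption, the problem is polynomial exactly when a fixed kernel already solves it. We prove this for much more general classes, in which cosines are replaced by arbitrary bounded continuous profiles. For $p=2$, the positive half follows the method of Shalev-Shwartz et al. (2011). To our knowledge, the kernel for $p\ne2$, the converse for all profiles, and the reduction to noiseless labels are new.

Table 1 collects the notation. Sections 2 and 3 define the classes and the learning problem. Section 4 constructs the fixed kernel. Section 5 shows that a profile which is far from band-limited can express parities, and Section 6 turns this into lower bounds. Section 7 contains the main results, Theorems 9 and 11. Section 8 concludes.

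| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $n$ | input dimension | $\Delta$ | margin, in $(0,1]$ |
| $p,q$ | exponents, $1/p+1/q=1$ | $p^*$ | $\max(p,q)$ |
| $X_n$ | unit ball of $\ell_p^n$ | $s$ | number of projections |
| $j$ | $\sqrt{-1}$ | $\chi_S(a)$ | $(-1)^{S^Ta}$ for $S,a\in\mathbb F_2^d$ |

Table 1: Notations

## 2. Classes of Admissible Kernels

Fix $s\ge1$ and a set $\mathcal G$ of continuous functions $g:\mathbb R^s\to[-1,1]$, not all constant. We call them *profiles*. An *atom* is a function $x\mapsto g(Wx+b)$ on $X_n$, where $g\in\mathcal G$, $b\in\mathbb R^s$, and each of the $s$ rows of $W$ has $\ell_q$ norm at most one. A *finite combination* is a sum $\sum c_if_i$ of atoms with $\sum|c_i|\le1$. Let $\mathcal F_n$ be the pointwise closure of the finite combinations.

This is the class that kernel learning searches. Take a collection of continuous translation invariant kernels $\kappa$ on $\mathbb R^s$ with $\kappa(0)\le1$, and let $\mathcal G$ be the union of the unit balls of their reproducing kernel Hilbert spaces (RKHS). Consider a mixture, with law $P$, of kernels $\kappa(W(x-z))$. Its unit ball consists of functions $\int c(\omega)f_\omega\,dP(\omega)$, where the $f_\omega$ are atoms and $\int c^2dP\le1$. Since $\int|c|\,dP\le1$, these functions lie in $\mathcal F_n$. Conversely, a finite combination lies in the unit ball of a mixture with weights at least $|c_i|$. Our lower bounds use only finite combinations.

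A *stabilizer* is a continuous non-increasing function $G:[0,\infty)\to[0,1]$ with $G(0)=1$ and $G(\infty)=0$. The class (1), with the $\ell_q$ norm, corresponds to $s=1$ and

$$\mathcal G_G=\big\{t\mapsto\sqrt{G(r)}\cos(rt):\ r\ge0\big\}.$$

Indeed, if $\gamma=rw$ with $\|w\|_q\le1$, then $G(r)\le G(\|\gamma\|_q)$, with equality when $\|w\|_q=1$. Data in a ball of radius $R$ are covered by replacing $G(r)$ with $G(r/R)$.

**Definition 1** *The set $\mathcal G$ is uniformly analytic if there is $L$ such that $\|\partial^Ig\|_\infty\le L^{|I|+1}|I|!$ for all $g\in\mathcal G$ and all multi-indices $I$.*

Let $\mathcal B_\sigma$ be the space of bounded continuous real functions on $\mathbb R^s$ whose Fourier transform is supported in $[-\sigma,\sigma]^s$. These functions are entire and satisfy Bernstein's inequality (Nikol'skii, 1975):

$$\|\partial^Ig\|_\infty\le\sigma^{|I|}\|g\|_\infty.\tag{2}$$

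We measure the high-frequency content of the profiles by

$$A(\sigma):=\sup_{g\in\mathcal G}\ \inf_{g_0\in\mathcal B_\sigma}\|g-g_0\|_\infty .$$

The function $A$ is non-increasing and at most one.

## 3. Learning Criterion

A distribution on $X_n\times\{-1,1\}$ is *$\Delta$-separable* if some $f\in\mathcal F_n$ satisfies $yf(x)\ge\Delta$ almost surely. An offset in the classifier can be accommodated by adding the constant profile and halving $\Delta$.

A *learner* receives $n,\Delta,\varepsilon$ and independent examples from any $\Delta$-separable distribution. With probability at least $0.9$ it must return a classifier, of any form, with error at most $\varepsilon$. Its running time includes one evaluation of the classifier. It is *polynomial* if its running time is polynomial in $n$, $1/\Delta$, $1/\varepsilon$ and the bit length of an example, with $\mathcal G,s,p$ fixed. We assume that $p$ is available to the needed precision. All lower bounds use $\varepsilon=1/4$.

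We also consider two restricted models.

- A *fixed kernel* satisfies $K(x,x)\le1$ and does not depend on the distribution. It has margin $\mu$ on a distribution if some $f$ in its unit ball satisfies $yf(x)\ge\mu$ almost surely.
- A *statistical query (SQ) learner* (Kearns, 1998) sees no examples. It asks for the expectations of $Q$ functions with values in $[-1,1]$ and receives each within an adversarial error $\tau$. Its *cost* is $Q/\tau^2$.

For unrestricted learners we use learning parity with noise. In $\mathrm{LPN}(d,\delta)$, a secret $S\in\mathbb F_2^d$ is drawn uniformly. A sample is a pair $(a,y)$ with $a$ uniform in $\mathbb F_2^d$, $y\in\{-1,1\}$ and $\mathbb E[y\mid a]=\delta\chi_S(a)$. The task is to distinguish independent samples from independent uniform pairs. The *advantage* of a test is the difference between its acceptance probabilities in the two cases.

**Assumption 2** *For every $E$ there is $\lambda>0$ such that, for all large $d$ and $\delta=2^{-\lceil\lambda d\rceil}$, no randomized circuit of size $\delta^{-E}$ has advantage at least $\delta^E$ for $\mathrm{LPN}(d,\delta)$.*

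Informally, the exponent of $1/\delta$ cannot stay bounded as the ratio $d/\log(1/\delta)$ grows. The algorithm of Blum et al. (2003) with $t$ blocks takes time $2^{O(d/t)}\delta^{-O(2^t)}$, which is consistent with this. Assumption 2 differs from the usual assumption that constant-noise LPN is hard for polynomial-size circuits. Corollary 10 gives a case where the usual one is enough.

## 4. A Single Kernel for All Classes

Throughout this section, $1<p<\infty$. For $p\ne2$, the pairing $w^Tx$ is not an inner product of vectors with bounded Euclidean norms. We recover it by analytic continuation from pairings that are. The analytic family is the one in the proof of the Riesz–Thorin theorem (Bergh and Löfström, 1976). Andoni et al. (2018) used complex interpolation for a different algorithmic purpose, nearest neighbor search.

### 4.1 Constructing the Kernel

For $t\in\mathbb R$ and $x\in X_n$, let $\Psi_t(x)\in\mathbb C^n$ have coordinates $\operatorname{sgn}(x_i)|x_i|^{p(1/2+jt)}$, taken to be zero when $x_i=0$. Then $\|\Psi_t(x)\|_2\le1$. For $p=2$, let $\nu$ be the point mass at zero. Otherwise let $\nu$ be the probability measure

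$$d\nu(t)=\frac{p^*}{2}\cdot\frac{\sin(2\pi/p^*)}{\cosh(2\pi t)+\cos(2\pi/p^*)}\,dt .$$

Define

$$K_p(x,z):=\int\Re\,\frac1{2-\langle\Psi_t(x),\Psi_t(z)\rangle}\,d\nu(t).\tag{3}$$

Put $\Phi_t(x)=\big(2^{-(i+1)/2}\Psi_t(x)^{\otimes i}\big)_{i\ge0}$. The integrand in (3) equals $\Re\langle\Phi_t(x),\Phi_t(z)\rangle$. Hence $K_p$ is positive semi-definite and $K_p(x,x)\le1$. Moreover, a function $x\mapsto\Re\int\langle\Phi_t(x),u_t\rangle\,d\nu(t)$ has RKHS norm at most $\sup_t\|u_t\|$.

### 4.2 Replacing the Learned Kernel with the Fixed One

**Theorem 3** *Suppose that $A(\sigma)\le\Delta/2$. For every $n$, each $f\in\mathcal F_n$ is within $3\Delta/4$, uniformly on $X_n$, of a function whose norm in the RKHS of $K_p$ is at most*

$$B=(16e^{s\sigma}/\Delta)^{p^*}.$$

*In particular, $K_p$ has margin $\Delta/(4B)$ on every $\Delta$-separable distribution.*

**Proof** The functions that admit such an approximation form an absolutely convex set. This set is pointwise closed, because balls in a Hilbert space are weakly compact. So it suffices to treat an atom.

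Its profile is within $5\Delta/8$ of some $g\in\mathcal B_\sigma$, and $\|g\|_\infty\le2$. Since $\mathcal B_\sigma$ is translation invariant, we may take $b=0$. It remains to approximate $g(Wx)$ within $\eta=\Delta/8$. By (2),

$$g(v)=\sum_Ic_Iv^I,\qquad |c_I|\le2\sigma^{|I|}/I! .$$

For each row $w_r$ of $W$ define

$$\varphi_r(\zeta)=\sum_{i:\ w_{ri}x_i\ne0}\operatorname{sgn}(w_{ri}x_i)\,|x_i|^{p\zeta}\,|w_{ri}|^{q(1-\zeta)} .$$

This function is entire, and $\varphi_r(1/p)=w_r^Tx$. Hölder's inequality gives $|\varphi_r(\zeta)|\le1$ for $0\le\Re\zeta\le1$. Therefore $F(\zeta):=g(\varphi_1(\zeta),\dots,\varphi_s(\zeta))$ satisfies $|F|\le2e^{s\sigma}$ on that strip, and $F(1/p)=g(Wx)$.

On the line $\Re\zeta=1/2$ we have $\varphi_r(\frac12+jt)=\langle\Psi_t(x),v_{r,t}\rangle$, where $v_{r,t}$ does not depend on $x$ and $\|v_{r,t}\|_2\le1$. A product of $i$ such forms is the inner product of $\Psi_t(x)^{\otimes i}$ with a tensor of norm at most one. Hence

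$$F(\tfrac12+jt)=\langle\Phi_t(x),u_t\rangle,\qquad\|u_t\|\le\sum_I|c_I|\,2^{(|I|+1)/2}\le2\sqrt2\,e^{\sqrt2s\sigma}.\tag{4}$$

For $p=2$, taking $t=0$ finishes the proof.

Let $p\ne2$. Call the line $\Re\zeta=0$ the *outer line* if $p>2$, and the line $\Re\zeta=1$ if $p<2$. The point $1/p$ lies between the outer line and the line $\Re\zeta=1/2$, at distance $1/p^*$ from the former. By the Poisson formula for a strip (Bergh and Löfström, 1976, Section 4.3), an entire function that is bounded between these lines has, at $1/p$, the average of its boundary values under a probability measure. The part of that measure on the line $\frac12+jt$ is $(2/p^*)\,\nu$.

Put $\Lambda=2e^{s\sigma}/\eta$ and $M(\zeta)=\Lambda^{\pm p^*(\zeta-1/p)}$, with the plus sign when $p>2$. Then $M(1/p)=1$. Also $|M|=1/\Lambda$ on the outer line, and $|M|=\Lambda^{p^*/2-1}$ on the other line. Applying the Poisson formula to $MF$ gives

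$$\Big|g(Wx)-\frac2{p^*}\,\Re\int M(\tfrac12+jt)\,F(\tfrac12+jt)\,d\nu(t)\Big|\le\eta .$$

By (4), the approximating function of $x$ has norm at most

$$2\sqrt2\,e^{\sqrt2s\sigma}\Lambda^{p^*/2-1}\le\Lambda^{p^*}=B.\qquad\blacksquare$$

Because the approximation is uniform, it also applies to non-separable data. For any 1-Lipschitz loss, the ball of radius $B$ contains a function whose risk is at most $3\Delta/4$ above that of any given $f\in\mathcal F_n$.

### 4.3 Learning Algorithm

**Proposition 4** *Distributions on which $K_p$ has a known margin $\mu$ can be learned with $\mathrm{poly}(1/\mu,1/\varepsilon)$ examples, in time polynomial in $n$, $1/\mu$, $1/\varepsilon$ and the bit length of an example.*

**Proof** Put $M=\lceil3/\mu^2\rceil$ and $l_0=\lceil\varepsilon^{-1}\ln(20(M+1))\rceil$, and draw $l=(M+1)l_0$ examples. Let $\tilde K$ be the average of the integrand in (3) over $O(M^2\log l)$ independent draws from $\nu$. The distribution function of $\nu$ is elementary, so these draws are easy to generate. The integrand is bounded by one. By Hoeffding's inequality, with probability $0.95$ we have $|\tilde K-K_p|\le1/M$ on all pairs of examples, even after rounding errors of size $1/(2M)$.

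Run the kernel perceptron with $\tilde K$. Let $h=\sum y_uK_p(x_u,\cdot)$, summed over the mistakes made so far. While there are at most $M$ of them, a new mistake at $(x,y)$ implies $yh(x)\le1$. It therefore increases $\|h\|^2$ by at most $3$, and it increases the inner product of $h$ with the separator by at least $\mu$. After $t$ mistakes, $\mu t\le\sqrt{3t}$. So there are at most $M$ mistakes.

Return the first hypothesis that survives $l_0$ consecutive examples. The probability that one of the first $M+1$ hypotheses does so while having error above $\varepsilon$ is at most $(M+1)e^{-\varepsilon l_0}\le0.05$. ■

## 5. From High Frequencies to Parities

Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $e_1,\dots,e_s$ be the standard basis of $\mathbb R^s$. Define $\Pi(m,h)$ as the supremum of

$$\Big|\,\mathbb E\big[\xi_1\cdots\xi_m\;g\big(b+t(\xi_1+\dots+\xi_m)e_i\big)\big]\Big|\tag{5}$$

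over $g\in\mathcal G$, $b\in\mathbb R^s$, $i\le s$ and $|t|\le h$. The expectation is both a normalized finite difference of order $m$ and a correlation with a parity. We use the first reading when it is small and the second when it is large.

### 5.1 Small Differences Give Small Bandwidth

We need a Jackson–Stechkin inequality. A constant exponential in $m$ would be useless here, so we use the argument that Foucart, Kryakin and Shadrin (2009) gave for periodic functions.

**Lemma 5** *There are an absolute constant $C_0$ and a constant $C_s$, depending only on $s$, such that for all even $m\ge2$ and all $h>0$,*

$$A(C_0/h)\le C_s\sqrt m\;\Pi(m,h).$$

**Proof** First let $s=1$. Fix a real even Schwartz function $\psi$ whose Fourier transform equals one near $[-1,1]$ and vanishes outside $[-2,2]$. Let $V_\sigma$ be convolution with $\sigma\psi(\sigma\,\cdot)$, and let $D(f)$ be the uniform distance from $f$ to $\mathcal B_\sigma$. Taylor's formula gives an absolute constant $c$ with

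$$D(f)\le\|f-V_{\sigma/2}f\|_\infty\le c\,\|f''\|_\infty/\sigma^2 .$$

Let $U$ have density $(1-|u|)_+$, and put $T_af(b)=\mathbb Ef(b+aU)$. Then

$$(T_af)''=\frac{f(\cdot+a)-2f+f(\cdot-a)}{a^2},$$

so $D(T_af)\le4c\|f\|_\infty/(a\sigma)^2$. The operator $T_a$ preserves $\mathcal B_\sigma$. Applying the last bound to $g-g_0$ with $g_0\in\mathcal B_\sigma$, we obtain

$$D(T_ag)\le\frac{4c}{(a\sigma)^2}\,D(g).\tag{6}$$

The event $\sum_u\xi_u=2i$ has probability $c_i=2^{-m}\binom m{m/2+i}$, and on it $\prod_u\xi_u=(-1)^{m/2-i}$. Averaging the expectation in (5) over $t=hU$ yields

$$\Big\|c_0\,g+2\sum_{i=1}^{m/2}(-1)^ic_i\,T_{2ih}\,g\Big\|_\infty\le\Pi(m,h).$$

Now $c_i\le c_0$ and $D$ is a seminorm. By (6),

$$c_0D(g)\le\Pi(m,h)+\frac{\pi^2c}{3(h\sigma)^2}\,c_0D(g).$$

Take $\sigma=C_0/(2h)$, with $C_0$ so large that the fraction is at most $1/2$. Since $c_0\ge(2m)^{-1/2}$, we get $D(g)\le2\sqrt{2m}\,\Pi(m,h)$. The operator $V_\sigma$ fixes $\mathcal B_\sigma$, so

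$$\|g-V_\sigma g\|_\infty\le(1+\|\psi\|_1)\,2\sqrt{2m}\;\Pi(m,h).$$

For general $s$, this bound holds for $V_\sigma$ acting on any one variable. Apply $V_\sigma$ to each variable in turn. The result lies in $\mathcal B_{2\sigma}$, and the error is multiplied by at most $s\|\psi\|_1^{s-1}$. ■

### 5.2 Large Differences Give Parities

We say that $\mathcal F_n$ *carries $d$-bit parities with margin $\theta$* if there is a map $a\mapsto x(a)$ from $\mathbb F_2^d$ to $X_n$, computable in time $\mathrm{poly}(n,d)$, with the following property. For every $S\in\mathbb F_2^d$, some finite combination $f_S$ satisfies $f_S(x(a))=\theta\chi_S(a)$ for all $a$.

**Lemma 6** *Let $1\le p\le\infty$. Let $m,\ell\ge1$ be integers, and suppose that $n\ge m2^\ell$ and $2hm\,2^{\ell/p^*}\le1$. If (5) is at least $\theta>0$ for some $g,b,i$ and $|t|\le h$, then $\mathcal F_n$ carries $m\ell$-bit parities with margin $\theta$.*

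**Proof** Split $a$ and $S$ into $m$ blocks $a_u,S_u\in\mathbb F_2^\ell$. Index $m2^\ell$ coordinates by the pairs $(u,v)$ with $u\le m$ and $v\in\mathbb F_2^\ell$, and set any other coordinates to zero. Define

$$H(a)_{u,v}=(-1)^{a_u^Tv},\qquad J(a)_{u,v}=\mathbf 1[v=a_u].$$

If $p\ge2$, put $x'=H(a)$ and $w'=J(S)$. If $p<2$, put $x'=J(a)$ and $w'=H(S)$. In both cases the norms do not depend on $a$ or $S$, and

$$\|x'\|_p\,\|w'\|_q=m\,2^{\ell/p^*}.$$

Let $x(a)=cx'$, where $c$ is the power of two with $1/2<\|cx'\|_p\le1$. For a sign vector $\xi$, let $w_\xi$ have coordinates $(t/c)\,\xi_uw'_{u,v}$. Then $\|w_\xi\|_q\le1$ and

$$w_\xi^Tx(a)=t\sum_u\xi_u(-1)^{S_u^Ta_u}.$$

The function

$$f(x)=\mathbb E\big[\xi_1\cdots\xi_m\,g\big(b+(w_\xi^Tx)e_i\big)\big]$$

is a finite combination. Substituting $\xi_u(-1)^{S_u^Ta_u}$ for $\xi_u$ shows that $f(x(a))$ equals $\chi_S(a)$ times the expectation in (5). Multiplying $f$ by a suitable number in $[-1,1]$ gives $f_S$. ■

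Signed averages of this kind appear in the lower bounds of Goel et al. (2020). The blocks $H$ and $J$ supply the dependence on $p$.

## 6. Lower Bounds

### 6.1 Fixed Kernels and Statistical Queries

The next lemma is the classical orthogonality argument (Blum et al., 1994; Kearns, 1998).

**Lemma 7** *Suppose that $\mathcal F_n$ carries $d$-bit parities with margin $\Delta$, where $d\ge4$. Then no fixed kernel has a margin above $2^{-d/2}$ on all $\Delta$-separable distributions, and every SQ learner has cost at least $2^{d-1}$.*

**Proof** Consider the distributions of $(x(a),\chi_S(a))$ with $a$ uniform. If a kernel with feature map $\Phi$ has margin $\mu$ on all of them, then $\|\mathbb E\,\chi_S(a)\Phi(x(a))\|\ge\mu$ for every $S$. Parseval's identity gives $2^d\mu^2\le1$.

For an SQ learner, write a query as $\phi_0(a)+y\phi_1(a)$ with $|\phi_1|\le1$. Let the oracle answer $\mathbb E\phi_0$ whenever this is legal. By Parseval's identity it is illegal for at most $\tau^{-2}$ secrets. Fix the learner's random choices. Outside a set of at most $Q/\tau^2$ secrets, it receives the same answers and returns the same classifier. That classifier has error at most $1/4$ for at most four secrets. Hence $Q/\tau^2+4\ge0.9\cdot2^d$. ■

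### 6.2 Removing the Noise

A learner need only succeed on separable data, whereas LPN labels may be almost pure noise. We bridge this gap by tilting the uniform distribution slightly toward each of many secret parities. Together the tilts create a margin, and each single tilt can be simulated from LPN samples. The standard hybrid argument then applies.

**Theorem 8** *Suppose that $\mathcal F_n$ carries $d$-bit parities with margin $\theta$, and let $\delta\le1/2$ be a power of two. Suppose that a learner runs in time at most $N$ on examples of the form $(x(a),y)$ when $\Delta=\theta\delta/2$ and $\varepsilon=1/4$. Then $\mathrm{LPN}(d,\delta)$ has a distinguisher of size $\mathrm{poly}(N,n,d,1/\delta)$ and advantage $\Omega(\delta^2/\log(2N))$.*

**Proof** Let $C$ be a large absolute integer, and put

$$T=\lceil8\delta^{-2}\ln(C^2N)\rceil,\qquad V=e^{\delta^2T}.$$

Let $B$ be the least power of two that is at least $C^2TNV$, and let $R=CNB$. All these numbers are polynomial in $N$ and $1/\delta$. If $2^d<CV$, testing every secret gives the required distinguisher. So assume that $2^d\ge CV$.

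Draw independent uniform secrets $S_1,\dots,S_T$. For $0\le i\le T$ define

$$W_i(a,y)=\mathbf 1[a\ne0]\prod_{u=1}^i\big(1+\delta y\chi_{S_u}(a)\big).$$

For fixed $a\ne0$, the signs $\chi_{S_u}(a)$ are independent and uniform. Averaging over the secrets therefore gives

$$\mathbb EW_i(a,y)=1,\qquad\mathbb EW_i(a,y)^2=(1+\delta^2)^i\le V.\tag{7}$$

Let $\mu_i$ be the sub-probability measure with density $\min(W_i,B)/B$ relative to the uniform distribution on pairs. A draw from $\mu_i$ returns a blank with the missing probability.

Define the following test on $R$ draws. If fewer than $N+1$ are non-blank, reject. Otherwise map the pairs to $(x(a),y)$, run the learner for at most $N$ steps on the first $N$ of them, and accept if its classifier predicts the label of the next one. Let $P_i$ be the acceptance probability under $\mu_i$, averaged over the secrets. Under $\mu_0$ the labels are independent fair coins, so $P_0\le1/2$.

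*Step 1: the last distribution can be learned.* Call a pair *good* if

$$W_T(a,y)\le B\qquad\text{and}\qquad\frac yT\sum_{u=1}^T\chi_{S_u}(a)\ge\frac\delta2 .$$

Let $\mu'$ be the restriction of $\mu_T$ to good pairs. Once normalized and mapped into $X_n$, it is $\theta\delta/2$-separable, with separator $T^{-1}\sum_uf_{S_u}$.

Fix $(a,y)$ with $a\neq0$. Weighting the law of the secrets by $W_T(a,y)$ makes the signs $y\chi_{S_u}(a)$ independent with mean $\delta$. By (7) and Hoeffding's inequality,

$$\mathbb E\big[W_T\,\mathbf 1[\text{not good}]\big]\le\frac VB+e^{-\delta^2T/8}\le\frac2{C^2N}.\tag{8}$$

So replacing $\mu_T$ by $\mu'$ changes the averaged acceptance probability by at most $(R/B)\cdot2/(C^2N)=2/C$.

Let $Z$ be the average of $W_T$ over all pairs. Its mean is $1-2^{-d}$. For distinct nonzero $a,a'$, the sequences $(\chi_{S_u}(a))_u$ and $(\chi_{S_u}(a'))_u$ are independent. Hence $\operatorname{Var}Z\le2^{-d}V\le1/C$. Apply Chebyshev's inequality to $Z$ and Markov's inequality to (8). Except with probability $O(1/C)$, the mass of $\mu'$ is at least $1/(2B)$.

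In that case the number of non-blank draws is binomial with mean at least $CN/2$. It exceeds $N$ except with probability $O(1/C)$. The non-blank draws are independent examples from a separable distribution. Therefore

$$P_T\ge0.9\cdot0.75-O(1/C).$$

*Step 2: consecutive distributions are linked by LPN.* The distinguisher picks $i$ uniformly from $\{1,\dots,T\}$ and draws $S_1,\dots,S_{i-1}$ itself. It reads $R$ input pairs, keeps each with probability $\min(W_{i-1},B)/B$, and runs the test.

On uniform inputs it accepts with probability $P_{i-1}$. On LPN inputs, call the unknown secret $S_i$. The kept pairs then have density

$$\frac{\min(W_{i-1},B)}B\,\big(1+\delta y\chi_{S_i}(a)\big).$$

This equals the density of $\mu_i$ wherever $W_{i-1}\le B/2$. Elsewhere both densities lie in $[0,2W_{i-1}/B]$. By (7), their expected $L^1$ distance is at most $4V/B^2$. So the acceptance probability is within $4RV/B^2\le4/(CT)$ of $P_i$.

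Averaging over $i$, the advantage is at least

$$\frac{P_T-P_0}T-\frac4{CT}\ge\frac1{10T}$$

for large $C$. ■

## 7. The Boundary of Efficient Learning

### 7.1 Arbitrary Profiles

**Theorem 9** *Fix $s\ge1$, $1\le p\le\infty$, and a set $\mathcal G$ of continuous functions $\mathbb R^s\to[-1,1]$, not all constant.*

*(a) Suppose that $1<p<\infty$ and $\mathcal G$ is uniformly analytic. Then there is $E$ such that, in every dimension, $K_p$ has margin $(\Delta/2)^E$ on every $\Delta$-separable distribution. In particular, there is a polynomial learner.*

*(b) In every other case, for each $E$ there are $n$ and $\Delta$ such that no fixed kernel has margin $(\Delta/2n)^E$ on all $\Delta$-separable distributions, and every SQ learner has cost above $(2n/\Delta)^E$. Under Assumption 2, there is no polynomial learner.*

**Proof** (a) Apply the fundamental theorem of calculus once for each sign. This shows that (5) is at most $|t|^m\|\partial_i^mg\|_\infty$. With $L$ as in Definition 1,

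$$\Pi\Big(m,\frac1{2Lm}\Big)\le\frac{L\,m!}{(2m)^m}\le L\,2^{-m}.$$

By Lemma 5, $A(\sigma)\le\Delta/2$ for some $\sigma=O(\log(2/\Delta))$. Now use Theorem 3 and Proposition 4.

(b) We first prove the following claim.

> For every $\lambda>0$ there are infinitely many $d$ such that, with $\delta=2^{-\lceil\lambda d\rceil}$, some $\mathcal F_n$ with $n\le1/\delta$ carries $d$-bit parities with margin $\delta$.

Suppose first that $\mathcal G$ is not uniformly analytic. We show that $\Pi(m,1/(4m))>2^{-\lambda m}$ for infinitely many even $m$. If not, Lemma 5 gives $A(\sigma)\le Ce^{-c\sigma}$ for some $C,c>0$. For $g\in\mathcal G$ and $i\ge1$, choose $g_i\in\mathcal B_i$ within $2Ce^{-ci}$ of $g$, and put $g_0=0$. Applying (2) to each term of $g=\sum_{i\ge1}(g_i-g_{i-1})$ gives

$$\|\partial^Ig\|_\infty\le C'\sum_{i\ge1}i^{|I|}e^{-ci}\le C'\,|I|!\,(2/c)^{|I|}\sum_{i\ge1}e^{-ci/2}.$$

This makes $\mathcal G$ uniformly analytic, a contradiction. The claim now follows from Lemma 6 with $\ell=1$, $d=m$ and $n=2m$.

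Suppose next that $p\in\{1,\infty\}$, so that $2^{\ell/p^*}=1$. Fix an integer $m>1/\lambda$. We have $\Pi(m,1/(2m))>0$. Otherwise every mollification of every profile would have vanishing $m$th derivative in each variable. Being bounded, it would be constant, and so would every profile. Lemma 6 therefore gives parities on $d=m\ell$ bits in dimension $n=m2^{d/m}$, with a positive margin that does not depend on $\ell$. Letting $\ell$ grow proves the claim.

For the unconditional assertions, take $E\ge1$, $\lambda=1/(8E)$ and $\Delta=\delta$. For large $d$,

$$(2n/\Delta)^E\le2^{E(3+2\lambda d)}<2^{d/2},$$

and Lemma 7 applies.

Finally, suppose that a polynomial learner exists. At margin $\delta^2/2$ and dimension $n\le1/\delta$, it runs in time polynomial in $1/\delta$. By Theorem 8 there is $E$, independent of $\lambda$, such that $\mathrm{LPN}(d,\delta)$ has a distinguisher of size $\delta^{-E}$ and advantage at least $\delta^E$ for infinitely many $d$. This holds for every $\lambda>0$, contrary to Assumption 2. ■

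### 7.2 Stabilized Translation Invariant Kernels

**Corollary 10** *Consider the class (1) with the $\ell_q$ norm and inputs in $X_n$. Case (a) of Theorem 9 holds if and only if $1<p<\infty$ and $G(r)\le Ce^{-cr}$ for some $C,c>0$.*

*Moreover, suppose that $G(r)\ge r^{-\beta}$ for some $\beta>0$ and all large $r$. Then, for any $p$, a polynomial learner yields a polynomial-size distinguisher with inverse-polynomial advantage for LPN with noise rate $1/4$.*

**Proof** The set $\mathcal G_G$ is uniformly analytic exactly when some $L$ satisfies $\sqrt{G(r)}\,r^i\le L^{i+1}i!$ for all $r$ and $i$. Exponential decay implies this, because $r^ie^{-cr/2}\le(2/c)^i\,i!$. Conversely, dividing by $(2L)^ii!$ and summing over $i$ gives $\sqrt{G(r)}\,e^{r/(2L)}\le2L$.

For the profile with frequency $r$, the maximum of (5) over $b$ is

$$\sqrt{G(r)}\;|\sin(rt)|^m.\tag{9}$$

Take $m=d$, $\ell=1$, $t=1/(4d)$ and $r=2\pi d$. By Lemma 6, $\mathcal F_{2d}$ carries $d$-bit parities with margin $(2\pi d)^{-\beta/2}$ for large $d$. Apply Theorem 8 with $\delta=1/2$. ■

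Of the four combinations suggested by Ghiasi-Shirazi et al. (2010), with the data normalized in the dual norm, exactly one falls under case (a). It is the Gaussian stabilizer with the $L_2$ norm, which they use in their experiments.

We can also quantify the cost on both sides of the threshold. Define the effective bandwidth

$$\rho(\Delta):=\max\{r\ge0:\ G(r)\ge\Delta^2\}.$$

**Theorem 11** *There are absolute constants $C,c>0$ such that the following holds for every stabilizer $G$ and every $1<p<\infty$.*

*(a) In every dimension, $K_p$ has margin*

$$\mu=\exp\!\big(-Cp^*\,[\rho(\Delta/2)+\log(2/\Delta)]\big)$$

*on all $\Delta$-separable distributions, so Proposition 4 applies with this $\mu$.*

*(b) For all $\Delta\le\Delta_0(G)$ and all sufficiently large $n$, the worst-case inverse margin of every fixed kernel and the cost of every SQ learner are at least*

$$\exp\!\big(c\,p^*\,[\rho(\Delta)+\log(2/\Delta)]\big).$$

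**Proof** Profiles with frequency at most $\rho(\Delta/2)$ lie in $\mathcal B_{\rho(\Delta/2)}$, and the others have uniform norm below $\Delta/2$. So $A(\rho(\Delta/2))\le\Delta/2$, and (a) follows from Theorem 3.

For (b) we use Lemma 6 twice. If $\rho(\Delta)\ge2\pi$, take

$$r=\rho(\Delta),\qquad m=\lfloor r/(2\pi)\rfloor,\qquad\ell=\lfloor p^*\rfloor,\qquad t=\frac{\pi}{2r}\le\frac1{4m}.$$

Then (9) is at least $\Delta$. This gives parities on $\lfloor p^*\rfloor\lfloor\rho(\Delta)/(2\pi)\rfloor$ bits with margin $\Delta$.

For the second use, put $r_0=\min(1,\rho(1/2))>0$ and take

$$r=r_0,\qquad m=1,\qquad\ell=\Big\lfloor p^*\log_2\frac{r_0}{8\Delta}\Big\rfloor,\qquad t=\tfrac12\,2^{-\ell/p^*}.$$

Then (9) is at least $r_0t/4\ge\Delta$. This gives parities on $\ell$ bits with margin $\Delta$.

For $\Delta\le\Delta_0(G)$, the larger of the two bit counts is at least an absolute constant times $p^*[\rho(\Delta)+\log(2/\Delta)]$. Lemma 7 completes the proof. ■

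### 7.3 Including Other Kernels

Let $\kappa$ be a non-constant continuous translation invariant kernel on $\mathbb R^s$ with spectral probability measure $P$. Consider learning mixtures of the kernels $\kappa(W(x-z))$, with $W$ as in Section 2. This amounts to learning bounded metrics of rank at most $s$.

**Corollary 12** *For this class, case (a) of Theorem 9 holds if and only if $1<p<\infty$ and $\int e^{c\|\gamma\|_2}\,dP(\gamma)<\infty$ for some $c>0$.*

**Proof** By the Cauchy–Schwarz inequality, every $g$ in the unit ball of $\kappa$ satisfies $\|\partial^Ig\|_\infty^2\le\int\|\gamma\|_2^{2|I|}\,dP$. So an exponential moment implies uniform analyticity. Conversely, $\kappa$ lies in its own unit ball, and its even derivatives at zero are, up to sign, the even moments of $P$. The bounds of Definition 1 then give an exponential moment. ■

For $1<p<\infty$, Gaussian and rational quadratic base kernels thus fall under case (a). Exponential, Matérn and B-spline base kernels fall under case (b), already at rank one.

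When $s=1$ and $\mathcal G$ is a single activation function, $\mathcal F_n$ is the class of norm-bounded two-layer networks of arbitrary width. For $1<p<\infty$, the logistic function and $\tanh$ fall under case (a). Every bounded continuous activation that fails to be analytic at some point falls under case (b), even if it is infinitely differentiable.

## 8. Conclusions

The stabilizer was introduced to control statistical capacity, and we have shown that it also governs computational cost. For inputs in an $\ell_p$ ball and frequencies measured in the dual norm, the best stabilized kernel can be matched in polynomial time when $1<p<\infty$ and the stabilizer decays exponentially. The fixed kernel (3) does this. In all other cases the task is hard for fixed kernels and for statistical queries, and under Assumption 2 it is hard for every learner. The same dichotomy holds for general profiles, with uniform analyticity as the criterion.

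These are worst-case statements about classification. They leave room for polynomial gains from kernel learning and for larger gains on particular distributions. They also do not provide the margin-maximizing kernel itself.

Several questions remain. First, one would like to derive the exact threshold from constant-noise LPN alone. Second, the number of projections could be allowed to grow with the dimension. Third, it would be interesting to know which norms other than $\ell_p$ admit a kernel like (3).
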